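# Optimal contraction rates for sparse variational Gaussian process regression with learned inducing variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational Gaussian process posterior built on $m$ spectral features cannot contract at the minimax rate over a $\beta$-Sobolev ball in dimension $d$ unless $m\gtrsim n^{d/(d+2\beta)}$, whatever the prior. We ask what remains of this obstruction when the inducing variables are learned from the data. We determine the best contraction rate over all centred Gaussian priors and all data-dependent inducing variables. If $\beta<d$, a single inducing variable gives minimax contraction and credible balls with frequentist coverage. If $\beta\ge d$, the order $n^{d/(d+2\beta)}$ remains necessary. Below it the optimal rate follows a cube-root law, equal to $(nm^{\beta/d-1})^{-1/3}$ for $\beta>d$. For growing $m$ we find the exact constant, which is attained by maximising the evidence lower bound under a prior of Pinsker's type. If the amplitude of the kernel is trained as well, the cube root becomes a fourth root and the transition moves to $\beta=d/2$.

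## 1. Introduction

The sparse variational method of Titsias [15] replaces a Gaussian process (GP) posterior by its closest approximation in a class described by $m$ inducing variables. A basic statistical question is how small $m$ can be.

Burt, Rasmussen and van der Wilk [3] bounded the Kullback–Leibler error of the method for a given kernel, and further approximation results appear in [10, 21]. Minimax contraction rates were obtained in [8], and adaptive rates in [7]. Frequentist coverage was studied in [9, 16]. To recover a $\beta$-smooth function optimally, these results use at least of the order $N_0=n^{d/(d+2\beta)}$ inducing variables. A comparable number of iterations appears in the theory of conjugate gradient and Lanczos posteriors [13]. Nieman, Szabó and van Zanten [9, Theorem 7] proved a converse for population spectral features: with polynomially fewer than $N_0$ of them, no prior gives the minimax rate.

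That converse rests on the variational mean lying in a fixed $m$-dimensional space. But inducing variables are variational parameters, and [15] proposes to optimise them. The space then moves with the data and the argument no longer applies. This leads to our question.

*What is the best contraction rate attainable with $m$ learned inducing variables, when the Gaussian prior may be chosen freely?*

With $b=\beta/d$ and $m\le N_0$, the answer is as follows. The first row is the known behaviour of fixed features.

| Learned from the data | Best rate over priors | $m=1$ is minimax exactly when |
|---|---|---|
| nothing | $m^{-b}$ | never |
| inducing variables | $(nm^{b-1})^{-1/3}$ if $\beta>d$ | $\beta<d$ |
| inducing variables and amplitude | $(nm^{2b-1})^{-1/4}$ if $\beta>d/2$ | $\beta<d/2$ |

Three earlier ideas are relevant. Treating the mean separately from a low-rank covariance is the idea behind the decoupled approximations of [4, 12]; see also [1, 19]. Our optimal prior has the form of Pinsker's least favourable prior [11], with a different bandwidth. Finally, the gap between the last two rows has a counterpart for true posteriors, where empirical Bayes scaling is optimal on a smaller smoothness range than oracle scaling [6, 14]. To our knowledge, neither of the two rates nor the two transitions have appeared before.

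**Contributions.**

- We prove a lower bound for every centred Gaussian prior and every data-dependent choice of inducing variables.
- We attain it by maximising the evidence lower bound (ELBO), and also by an explicit construction. In the cube-root regime with $m\to\infty$, the constants match.
- We show that the resulting credible balls have coverage tending to one, without inflation, if $\beta\le d$ or $m\to\infty$.
- We determine the optimal rate under a trained amplitude, and attain that rate without knowledge of $\beta$.

**Outline.** Section 2 describes the model and the learned inducing variables. Section 3 treats contraction rates and Section 4 uncertainty quantification. Section 5 applies the theory to two families of priors. The proofs are in Appendices A and B.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\langle g,h\rangle_n=n^{-1}\sum_ig(x_i)h(x_i)$. Vectors in $\mathbb R^n$ are identified with functions on the design. Throughout,
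$$s=\sigma^2/n,\qquad b=\beta/d,\qquad N_0=n^{1/(1+2b)},\qquad \bar m=m\wedge N_0 .$$
The prior, $m$ and $f_0$ may depend on $n$. Statements proved for all sequences $f_0$ in a set therefore hold uniformly over that set.

## 2. Variational approximations with learned inducing variables

We observe
$$y_i=f_0(x_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $x_i$ are i.i.d. from $\mu$ on $\mathcal X\subseteq\mathbb R^d$, the $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ errors, and $\sigma>0$ is known. The law of the data is $\mathrm P_0$. As in [9], we fix an orthonormal basis $(\varphi_j)$ of $L^2(\mu)$ with $\sup_{j,x}|\varphi_j(x)|\le C_\varphi$. We consider the Sobolev balls
$$\mathcal S^\beta(L)=\Big\{f:\sum_jj^{2b}\langle f,\varphi_j\rangle^2\le L^2\Big\}.$$

A *prior* is a centred GP whose kernel has a pointwise convergent expansion
$$k(x,x')=\sum_j\lambda_j\psi_j(x)\psi_j(x').$$
Here $\lambda_1\ge\lambda_2\ge\dots\ge0$ is summable and the $\psi_j$ are orthonormal in $L^2(\mu)$. The kernel does not depend on the data. The $\psi_j$ need not be bounded or related to the $\varphi_j$. We write $\mathbb H$ for the reproducing kernel Hilbert space, $T$ for the covariance operator, and
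$$\tau_m=\sum_{j>m}\lambda_j .$$

### 2.1. Variational Bayes with inducing variables

Inducing variables are linear functionals $u_1,\dots,u_m$ of the process. The variational posterior depends on them only through the span $U\subset\mathbb H$ of the functions $x\mapsto\operatorname{cov}(f(x),u_j)$, and every subspace of dimension at most $m$ arises in this way. We denote the variational posterior by $\Psi_U$. It is Gaussian, and by [9, Lemma 1] (see also [20]) its mean is
$$\hat f_U=\arg\min_{g\in U}\ \|y-g\|_n^2+s\|g\|_{\mathbb H}^2. \tag{2.1}$$
Put $\|g\|_{s,n}^2=\|g\|_n^2+s\|g\|^2_{\mathbb H}$. The true posterior mean $\hat f$ solves (2.1) over all of $\mathbb H$, so $\hat f_U$ is the $\|\cdot\|_{s,n}$-orthogonal projection of $\hat f$ onto $U$.

Let $(e_k)$ be a $\|\cdot\|_{s,n}$-orthonormal basis of $U$. Let $(v_l)$ be an $\mathbb H$-orthonormal basis of the orthogonal complement of $U$ in $\mathbb H$. In these bases, the covariance formula of [15] reads
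$$\Sigma_U=s\sum_ke_k\otimes e_k+R_U,\qquad R_U=\sum_lv_l\otimes v_l. \tag{2.2}$$
We set $\tau(U)=\sum_l\|v_l\|^2$ and $\hat\tau(U)=\sum_l\|v_l\|_n^2$. Since $T-R_U$ has rank at most $m$, the $k$-th eigenvalue of $R_U$ is at least $\lambda_{m+k}$. Hence
$$\operatorname{tr}\Sigma_U\ge\tau(U)\ge\tau_m. \tag{2.3}$$

A *rule* is a measurable map from the data to subspaces $U\subset\mathbb H$ of dimension at most $m$. We measure its quality by the posterior loss
$$\mathcal L_n=\int\|f-f_0\|^2\,d\Psi_U(f)=\|\hat f_U-f_0\|^2+\operatorname{tr}\Sigma_U .$$
The next lemma shows that upper and lower bounds on $\mathcal L_n^{1/2}$ are upper and lower bounds on the contraction rate.

**Lemma 1.** *For all $M>0$,*
$$\Psi_U(\|f-f_0\|^2>M\mathcal L_n)\le 1/M,\qquad \Psi_U(\|f-f_0\|^2<\mathcal L_n/M)\le e(1+2M)^{-1/2}.$$

### 2.2. Trained inducing variables

Let $K_{ff}$ be the kernel matrix at the design, and let $Q_{ff}=K_{fu}K_{uu}^{-1}K_{uf}$. Denote the decreasing eigenvalues of $K_{ff}/\sigma^2$ and $Q_{ff}/\sigma^2$ by $\kappa_j$ and $q_j$, extended by zeros. Then $q_j\le\kappa_j$, and $q_j=0$ for $j>m$. Also $\hat\tau(U)=s\sum_j(\kappa_j-q_j)$.

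Up to an additive constant that depends on neither $U$ nor $k$, the ELBO of [15] multiplied by $-2s$ equals
$$F(U)=\min_{g\in U}\big\{\|y-g\|_n^2+s\|g\|_{\mathbb H}^2\big\}+\operatorname{pen}(U),\qquad \operatorname{pen}(U)=s\sum_j\log(1+q_j)+\hat\tau(U). \tag{2.4}$$
The *trained rule* selects a minimiser of $F$. Equivalently, it minimises the Kullback–Leibler divergence to the true posterior over all choices of $m$ inducing variables. A minimiser exists by compactness, since projecting $U$ onto the span of the $k(x_i,\cdot)$ can only increase $Q_{ff}$ and decrease $F$.

**Lemma 2.** *For every prior and every data set, the trained rule satisfies*
$$\|\hat f_U-\hat f\|_{s,n}^2\le s\kappa_m .$$
*Moreover, for all $a>0$ and all integers $J\ge0$,*
$$\hat\tau(U)\le(1+a)s\sum_{j\ge m}\kappa_j+\frac{sJ}{a}+s\sum_{j>J}\kappa_j .$$

### 2.3. Spectral features with one learned variable

When $\psi_j=\varphi_j$, optimisation can be avoided. Let $\nu_j=\lambda_j/(s+\lambda_j)$. Starting from $g^{(0)}=0$, compute
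$$g^{(i+1)}=\sum_j\nu_j\big[\langle g^{(i)},\varphi_j\rangle+\langle y-g^{(i)},\varphi_j\rangle_n\big]\varphi_j,\qquad i=0,1. \tag{2.5}$$
The *explicit rule* takes $U=\operatorname{span}(\varphi_1,\dots,\varphi_{m-1},g^{(2)})$, omitting any $\varphi_j$ with $\lambda_j=0$. It uses $m-1$ population spectral features and one learned variable. For a prior of rank $N$, computing that variable takes $O(nN)$ operations.

## 3. Contraction rates

### 3.1. The rate for a given prior

Define
$$D_n=\sum_j\nu_j,\qquad B_n=\sum_j(1-\nu_j)^2\langle f_0,\varphi_j\rangle^2,\qquad W_n=s\sum_j\nu_j^2 .$$
None of these sums is truncated at $m$.

**Theorem 3.** *Let $\psi_j=\varphi_j$. Assume that $D_n\to\infty$, $n^{-1}D_n\log D_n\to0$, $\|f_0\|=O(1)$ and $B_n\to0$. For any $m\ge1$, both the trained and the explicit rule satisfy*
$$\|\hat f_U-f_0\|\le\sqrt{B_n}+\sqrt{W_n}+2\sqrt{\lambda_m}+o_{\mathrm P}\big(\sqrt{sD_n}\big),$$
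$$\sqrt{\operatorname{tr}\Sigma_U}\le(1+o_{\mathrm P}(1))\sqrt{\tau_{m-1}}+O_{\mathrm P}\big(\sqrt{sD_n}\big).$$
*In particular, $\mathcal L_n=O_{\mathrm P}(B_n+sD_n+\tau_{m-1})$.*

Compared with [9, Theorem 5], the truncation bias $\sum_{j>m}\langle f_0,\varphi_j\rangle^2$ has disappeared. The tail of the prior remains, and by (2.3) it cannot be removed.

### 3.2. The optimal rate

We now choose the smallest eigenvalues for which $B_n\le L^2N^{-2b}$ on all of $\mathcal S^\beta(L)$. They are
$$\lambda_j=s\big((N/j)^b-1\big)_+,\qquad\psi_j=\varphi_j. \tag{3.1}$$
Balancing the bias against the tail of this prior leads to
$$\epsilon_{n,m}=\begin{cases}n^{-\beta/(d+2\beta)},&\beta<d,\\ \big(n^{-1}\log(eN_0/\bar m)\big)^{1/3},&\beta=d,\\ \big(n\,\bar m^{\,b-1}\big)^{-1/3},&\beta>d.\end{cases}$$

**Theorem 4.** *Let $\beta>0$, let $m\ge1$ be arbitrary, and fix $K\ge4$. Take the prior (3.1) with $N=K\epsilon_{n,m}^{-1/b}$. Then the trained and the explicit rule satisfy $\mathcal L_n=O_{\mathrm P}(\epsilon_{n,m}^2)$, uniformly over $f_0\in\mathcal S^\beta(L)$.*

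### 3.3. Lower bounds

A general rule can make $\hat f_U$ a highly nonlinear estimator, far from $\hat f$. Even so, it cannot avoid the shrinkage imposed by the prior. Consider the property
$$\mathrm P_0(\mathcal L_n\le r^2)\ge\eta\qquad\text{for all }f_0\in\mathcal S^\beta(L), \tag{3.2}$$
and write $a_j=Lj^{-b}$. The next lemma shows that (3.2) forces the eigenvalues to be essentially as large as those in (3.1).

**Lemma 5.** *Let $\beta\ge d/2$ and $\eta\in(0,1)$. There are $C$ and $n_0$, depending only on $\eta,b,L,\sigma,C_\varphi$, with the following property. Suppose that $n\ge n_0$, $m\le N_0$, and that some prior and rule satisfy (3.2). Then $r^2\ge\tau_m$, and with $\theta=(r^2-\tau_m)^{1/2}$,*
$$\lambda_j\ge\frac{(1-1/M)^2\,s\,a_j}{\theta+C(n^{-1/2}+rM^{-1/2})}$$
*for all $M\ge2$ and all $j>m$ with $a_j\ge Mr$.*

Summing over $j$ gives the main lower bound.

**Theorem 6.** *Let $\beta>0$ and $\eta\in(0,1)$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $m\ge1$, every prior and every rule, some $f_0\in\mathcal S^\beta(L)$ satisfies*
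$$\mathrm P_0\big(\mathcal L_n\le c\,\epsilon_{n,m}^2\big)<\eta .$$

By Theorems 4 and 6, the number of inducing variables needed for minimax contraction is one when $\beta<d$, and is of the order $n^{d/(d+2\beta)}$ when $\beta\ge d$. No intermediate order occurs.

Below the latter threshold, the two bounds also agree in the constant.

**Theorem 7.** *Let $\beta\ge d$ and $m=o(N_0)$. If $\beta>d$, assume also that $m\to\infty$. Put*
$$\delta_n=\Big(\frac{\sigma^2A_n}{2n}\Big)^{1/3},\qquad A_n=\begin{cases}L\log(N_0/m),&\beta=d,\\ L\,m^{1-b}/(b-1),&\beta>d.\end{cases}$$
*For every $\eta\in(0,1)$ the following statements hold.*

1. *For every sequence of priors and rules,*
$$\inf_{f_0\in\mathcal S^\beta(L)}\mathrm P_0\big(\mathcal L_n\le(3-\eta)\delta_n^2\big)\to0 .$$
2. *For the prior (3.1) with $N=(L/\delta_n)^{1/b}$, and the trained or the explicit rule,*
$$\inf_{f_0\in\mathcal S^\beta(L)}\mathrm P_0\big(\mathcal L_n\le(3+\eta)\delta_n^2\big)\to1 .$$

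The lower bounds cover optimised inducing points as a special case. The upper bounds use general linear functionals, and we do not claim that inducing points attain them. The constant is left open for $\beta<d$, and for bounded $m$ when $\beta>d$.

### 3.4. Training the hyperparameters

In practice the kernel is usually multiplied by an amplitude $t\ge0$ that is also chosen by the ELBO. For $t=0$ the variational posterior is the point mass at zero. This extra training makes the best attainable rate worse. Define
$$\bar\epsilon_{n,m}=\begin{cases}n^{-\beta/(d+2\beta)},&\beta<d/2,\\ \big(n^{-1}\log(eN_0/\bar m)\big)^{1/4},&\beta=d/2,\\ \big(n\,\bar m^{\,2b-1}\big)^{-1/4},&\beta>d/2.\end{cases}$$

**Theorem 8.**

1. *Let the eigenfunctions of $k$ satisfy $|\psi_j|\le C_\varphi$. Let $U$ be given by any rule, and use the kernel $\hat tk$, where $\hat t$ maximises the ELBO for this $U$. Then the conclusion of Theorem 6 holds with $\bar\epsilon_{n,m}$ in place of $\epsilon_{n,m}$.*
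2. *Let $\psi_j=\varphi_j$ and $\lambda_j=t\,j^{-2b}1_{\{j\le N^\circ\}}$, where $N^\circ=\lfloor4\bar\epsilon_{n,m}^{-1/b}\rfloor$. Maximise the ELBO over $(t,U)$. Then $\mathcal L_n=O_{\mathrm P}(\bar\epsilon_{n,m}^2)$ uniformly over $\mathcal S^\beta(L)$.*
3. *Let $\psi_j=\varphi_j$ and $\lambda_j=8s(N/j)^p1_{\{j\le N\}}$. Maximise the ELBO, to within an additive error of one, over $U$, $p\ge0$ and integers $1\le N\le n/\log^2n$. Then $\mathcal L_n=O_{\mathrm P}(\bar\epsilon_{n,m}^2)$ uniformly over $\mathcal S^\beta(L)$, for every $\beta>0$ and $L>0$.*

The third procedure uses neither $\beta$ nor $L$. With $m=1$ it is minimax adaptive over all $\beta<d/2$, with no logarithmic loss.

## 4. Uncertainty quantification

Fix $\gamma\in(0,1)$. Let $\rho_n$ be the smallest radius for which the ball $\{f:\|f-\hat f_U\|\le\rho_n\}$ has $\Psi_U$-mass at least $1-\gamma$. Put
$$V_n=\tau_m\vee sD_n .$$
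This has the same order as the spread term in [9]. The inducing variables are now fitted to the responses, but the radius remains at least of the order $V_n^{1/2}$.

**Theorem 9.** *Assume the conditions of Theorem 3, and use either rule. Then $\rho_n^2=O_{\mathrm P}(V_n+\lambda_m)$, and $\rho_n^2\gtrsim V_n$ with probability tending to one. Furthermore:*

1. *If $B_n+\lambda_m\lesssim V_n$, then $\mathrm P_0(\|\hat f_U-f_0\|\le M_n\rho_n)\to1$ for every $M_n\to\infty$.*
2. *If $\lambda_m=o(V_n)$ and $\limsup(\sqrt{B_n}+\sqrt{W_n})/\sqrt{V_n}<1$, then $\mathrm P_0(\|\hat f_U-f_0\|\le\rho_n)\to1$.*

## 5. Examples

### 5.1. Eigenvalues of Pinsker's type

**Corollary 10.** *In the setting of Theorem 4, suppose that $\beta\le d$ or that $m\to\infty$. If $K$ is large enough, depending on $b$, $L$ and $\sigma$, then $\rho_n=O_{\mathrm P}(\epsilon_{n,m})$ and*
$$\inf_{f_0\in\mathcal S^\beta(L)}\mathrm P_0\big(\|\hat f_U-f_0\|\le\rho_n\big)\to1 .$$
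*The same conclusions hold for the exactly optimal prior in Theorem 7.*

For instance, the simulations in [9] have $d=1$ and $\beta=1/2$, where of the order $\sqrt n$ fixed spectral features are required. One learned inducing variable gives a credible ball of minimax size with coverage tending to one.

### 5.2. Polynomially decaying eigenvalues

The cube-root law does not require a prior of finite rank. Consider the Matérn-type eigenvalues
$$\lambda_j=t_n\,j^{-1-2\alpha/d},\qquad\psi_j=\varphi_j,$$
with deterministic $t_n$. If $t_n=1$ and $\alpha=\beta$, then (2.3) shows that no rule improves on the rate $m^{-b}$. Learning helps only when the prior is rescaled.

**Corollary 11.** *Let $\beta\ge d/2$, $\alpha>0$ and $\alpha\ge(\beta-d)/2$. The optimal rate over all $t_n$ and all rules, in the sense of Theorems 4 and 6, is*
$$r_n=\big(n\,\bar m^{2\alpha/d}\big)^{-\beta/(d+2\alpha+2\beta)} .$$
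*The trained and the explicit rule attain it with $t_n=s\,r_n^{-(d+2\alpha)/\beta}$. For this choice, the credible balls inflated by any $M_n\to\infty$ have coverage tending to one uniformly over $\mathcal S^\beta(L)$.*

For $m\ge N_0$, all these values of $\alpha$ give the minimax rate, as they do for the true posterior [6]. For $m=o(N_0)$ they give different rates. If $\beta>d$, the choice $\alpha=(\beta-d)/2$ gives $r_n=\epsilon_{n,m}$, so it is rate-optimal among all priors. The customary choice $\alpha=\beta$ is not.

## Appendix A. Proofs of the general theorems and lemmas

### A.1. Proof of Lemma 1

The first bound is Markov's inequality. For the second we use a Laplace transform, as in the proof of [9, Theorem 8]. Diagonalise $\Sigma_U$, with eigenvalues $s_k$ summing to $S$, and let $c_k$ be the coordinates of $\hat f_U-f_0$. For $v>0$,
$$\int e^{-v\|f-f_0\|^2}d\Psi_U=\prod_k\frac{e^{-vc_k^2/(1+2vs_k)}}{\sqrt{1+2vs_k}}\le\frac{e^{-v\|\hat f_U-f_0\|^2/(1+2vS)}}{\sqrt{1+2vS}}\le\frac1{\sqrt{1+2v\mathcal L_n}} .$$
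The last step uses $e^{-x}\le(1+2x)^{-1/2}$. If $\mathcal L_n>0$, take $v=M/\mathcal L_n$ and apply Markov's inequality. The case $\mathcal L_n=0$ is trivial. ∎

### A.2. Proof of Lemma 2

Let $\omega(q)=q-\log(1+q)$, which is nonnegative and increasing for $q\ge0$. Up to a term not depending on $U$,
$$F(U)=\|\hat f_U-\hat f\|_{s,n}^2-s\sum_{j\le m}\omega(q_j).$$
Compare the minimiser with the space spanned by $\hat f$ and the functions $\sum_iw_ik(x_i,\cdot)$, where $w$ runs over the leading $m-1$ eigenvectors of $K_{ff}$. For that space the first term vanishes, and $q_j=\kappa_j$ for $j<m$. The minimiser therefore satisfies
$$\|\hat f_U-\hat f\|_{s,n}^2+s\sum_{j\le m}\big(\omega(\kappa_j)-\omega(q_j)\big)\le s\,\omega(\kappa_m)\le s\kappa_m. \tag{A.1}$$
All terms on the left are nonnegative, which proves the first claim.

Since $(1+a)\omega'(q)\ge1$ for $q\ge1/a$, we have
$$\kappa_j-q_j\le(1+a)\big(\omega(\kappa_j)-\omega(q_j)\big)+\kappa_j\wedge a^{-1}.$$
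Sum over $j\le m$ and use (A.1). The second claim follows after adding $\sum_{j>m}\kappa_j$, because $\sum_j\kappa_j\wedge a^{-1}\le J/a+\sum_{j>J}\kappa_j$. ∎

### A.3. Proof of Theorem 3

Matrices and sequences below are indexed by $\{j:\lambda_j>0\}$. We write $\nu=\operatorname{diag}(\nu_j)$, and $|\cdot|$ for the $\ell^2$-norm.

*Step 1: the design.* Let
$$\Delta_{jk}=\sqrt{\nu_j\nu_k}\,\big(\langle\varphi_j,\varphi_k\rangle_n-\delta_{jk}\big).$$
For $g\in\mathbb H$ put $\bar g_j=\langle g,\varphi_j\rangle/\sqrt{\nu_j}$. Then
$$|\bar g|^2=\|g\|^2+s\|g\|_{\mathbb H}^2,\qquad\|g\|_n^2-\|g\|^2=\bar g'\Delta\bar g,\qquad\|g\|_{s,n}^2=\bar g'(I+\Delta)\bar g. \tag{A.2}$$

We use the following form of the matrix Bernstein inequality [17, Theorem 7.3.1]. Let $X_i$ be independent centred symmetric matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i^2\preceq V$, and let $v=\|V\|$. Then for $x\ge\sqrt v+R/3$,
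$$\mathrm P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$

The matrix $\Delta$ is the average of the centred outer products of the vectors $(\sqrt{\nu_j}\varphi_j(x_i))_j$, which have squared norm at most $C_\varphi^2D_n$. For any finite section of $\Delta$ we may therefore take $R=v=C_\varphi^2D_n/n$ and $V=v\operatorname{diag}(1,\nu_2,\nu_3,\dots)$. Since $\operatorname{tr}V/v\le D_n+1$, the bound does not depend on the size of the section. Hence
$$\|\Delta\|=o_{\mathrm P}(1). \tag{A.3}$$
We work from now on where $\|\Delta\|\le1/2$.

*Step 2: the true posterior mean.* Put $z_j=\sqrt{\nu_j}\langle y,\varphi_j\rangle_n$. The normal equations say that $\bar g=(I+\Delta)^{-1}z$ for $g=\hat f$.

Let $f^*=\sum_j\nu_j\langle f_0,\varphi_j\rangle\varphi_j$ and $h=f_0-f^*$, so that $\|h\|^2=B_n$. Then $z-(I+\Delta)\bar f^*=w+\tilde w$, where
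$$w_j=\sqrt{\nu_j}\langle\xi,\varphi_j\rangle_n,\qquad\tilde w_j=\sqrt{\nu_j}\big(\langle h,\varphi_j\rangle_n-\langle h,\varphi_j\rangle\big).$$
We have $\mathbb E|w|^2=sD_n$ and $\mathbb E|\tilde w|^2\le C_\varphi^2B_nD_n/n=o(sD_n)$. The coefficient sequence of $\hat f-f^*$ is $\nu^{1/2}(I+\Delta)^{-1}(w+\tilde w)$. By (A.3),
$$\|\hat f-f^*\|\le|\nu^{1/2}w|+o_{\mathrm P}\big(\sqrt{sD_n}\big).$$

Given the design, $\nu^{1/2}w$ is centred Gaussian with covariance $s(\nu^2+\nu^{1/2}\Delta\nu^{1/2})$. This has trace at most $W_n+\|\Delta\|sD_n$ and norm at most $2s$. The conditional variance of $|\nu^{1/2}w|^2$ is thus $O(s^2D_n)$. Since $D_n\to\infty$,
$$\|\hat f-f_0\|\le\sqrt{B_n}+\sqrt{W_n}+o_{\mathrm P}\big(\sqrt{sD_n}\big). \tag{A.4}$$

*Step 3: the variational mean.* The number $s\kappa_m$ is the $m$-th eigenvalue of the quadratic form $\|g\|_n^2$ on $\mathbb H$. Apply the min–max principle on the subspace where the first $m-1$ coefficients vanish. By (A.2),
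$$s\kappa_m\le(1+\|\Delta\|)\lambda_m+\|\Delta\|s .$$
For the trained rule, Lemma 2 and (A.2) then give $\|\hat f_U-\hat f\|^2\le3\lambda_m+s$.

For the explicit rule, (2.5) reads $\bar g^{(i+1)}=z-\Delta\bar g^{(i)}$. Hence
$$(I+\Delta)^{-1}z-\bar g^{(2)}=(I+\Delta)^{-1}\Delta^2z .$$
The coordinates of $z-\bar f^*$ and of $\Delta\bar f^*$ are centred averages. This gives
$$\mathbb E|z-\bar f^*|^2+\mathbb E|\Delta\bar f^*|^2\le C_\varphi^2(\sigma^2+2\|f_0\|^2)D_n/n .$$
So $|\Delta z|=O_{\mathrm P}(\sqrt{sD_n})$ and $|\Delta^2z|=o_{\mathrm P}(\sqrt{sD_n})$. Since $\hat f_U$ is the projection of $\hat f$ onto a space containing $g^{(2)}$,
$$\|\hat f_U-\hat f\|\le\sqrt2\,\|g^{(2)}-\hat f\|_{s,n}=o_{\mathrm P}\big(\sqrt{sD_n}\big).$$
Together with (A.4), this proves the first assertion for both rules.

*Step 4: the spread.* By (A.2), the functional $g\mapsto\langle g,\varphi_j\rangle$ has squared norm at most $2\nu_j$ with respect to $\|\cdot\|_{s,n}$. Bessel's inequality gives $s\sum_k\|e_k\|^2\le2sD_n$. It remains to bound $\tau(U)$. For the explicit rule, $\tau(U)\le\tau_{m-1}$ by construction.

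For the trained rule, let $J=\#\{j:\lambda_j\ge s\}$. Then $J\le2D_n$ and $\tau_J\le2sD_n$. Put $\hat\tau_i=\sum_{j>i}\lambda_j\|\varphi_j\|_n^2$. Removing the first $i$ terms of the kernel expansion shows that $s\sum_{j>i}\kappa_j\le\hat\tau_i$. Also $\mathbb E|\hat\tau_i-\tau_i|\le C_\varphi\tau_i/\sqrt n$. Optimising over $a$ in Lemma 2 yields
$$\sqrt{\hat\tau(U)}\le\sqrt{\hat\tau_{m-1}}+\sqrt{sJ}+\sqrt{\hat\tau_J}\le(1+o_{\mathrm P}(1))\sqrt{\tau_{m-1}}+O_{\mathrm P}\big(\sqrt{sD_n}\big).$$

Let $P$ be the projection onto the span of $\varphi_1,\dots,\varphi_J$. Since the $v_l$ are orthonormal in $\mathbb H$,
$$\sum_l\|Pv_l\|^2_{\mathbb H}\le J,\qquad\sum_l\|v_l-Pv_l\|^2\le\tau_J,\qquad\sum_l\|v_l-Pv_l\|_n^2\le\hat\tau_J .$$
By (A.2), $(1-\|\Delta\|)\|g\|^2\le\|g\|_n^2+s\|g\|_{\mathbb H}^2$. Apply this to each $Pv_l$ and use the triangle inequality:
$$\sqrt{\tau(U)}\le(1-\|\Delta\|)^{-1/2}\Big(\sqrt{\hat\tau(U)}+\sqrt{\hat\tau_J}+\sqrt{sJ}\Big)+\sqrt{\tau_J}.$$
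This proves the second assertion. ∎

### A.4. Proof of Theorem 4

We first collect the elementary properties of the two rates.

**Lemma 12.** *Let $(\ell,\epsilon)$ be either $(1,\epsilon_{n,m})$ or $(2,\bar\epsilon_{n,m})$. Let $N=K\epsilon^{-1/b}$ with $K\ge4$ fixed. Then $N\to\infty$, $\bar m\le\epsilon^{-1/b}\le N_0$, and*
$$N+\sum_{m\le j\le N}(N/j)^{\ell b}\lesssim n\epsilon^2. \tag{A.5}$$
*If $\ell b<1$ or $m>N_0$, then $\epsilon=N_0^{-b}$. In all other cases,*
$$\sum_{m<j\le N}j^{-\ell b}\gtrsim n\epsilon^{2+\ell}. \tag{A.6}$$

*Proof.* The definitions show that $\epsilon\to0$ uniformly in $m$, and that $\epsilon=N_0^{-b}$ in the stated cases. Put $x=N_0/\bar m\ge1$. If $\ell b=1$, then $\epsilon^{-1/b}=N_0(\log ex)^{-\ell/(2+\ell)}$. If $\ell b>1$, then $\epsilon^{-1/b}$ is a weighted geometric mean of $N_0$ and $\bar m$. So $\bar m\le\epsilon^{-1/b}\le N_0$ in every case, and $N\lesssim N_0=nN_0^{-2b}\le n\epsilon^2$.

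If $\ell b<1$, the sum in (A.5) is $O(N)$. Otherwise $\sum_{m\le j\le N}j^{-\ell b}$ is at most a multiple of $\log ex$ when $\ell b=1$, and of $\bar m^{1-\ell b}$ when $\ell b>1$. In each case this quantity equals $n\epsilon^{2+\ell}$. Since $N^{\ell b}\asymp\epsilon^{-\ell}$, (A.5) follows.

For (A.6), note that $N\ge4m$. If $\ell b>1$, it suffices to sum over $m<j\le2m$. If $\ell b=1$, the sum is at least
$$\log\frac N{2m}\ge\log\frac{2x}{\sqrt{\log ex}}\gtrsim\log ex .\qquad∎$$

For the prior (3.1) we have $\nu_j=(1-(j/N)^b)_+$. Hence, for $f_0\in\mathcal S^\beta(L)$ and $N\to\infty$,
$$B_n\le L^2N^{-2b},\qquad D_n\sim\frac{bN}{1+b},\qquad\frac{W_n}{sD_n}\to\frac{2b}{1+2b}. \tag{A.7}$$
Since $N\lesssim N_0$, Theorem 3 applies. By (A.5) and (A.7), $B_n+sD_n+\tau_{m-1}\lesssim\epsilon_{n,m}^2$. ∎

### A.5. Proof of Lemma 5

We first record the classical minimax bound. For every $\beta>0$ and all large $n$, (3.2) implies
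$$r\gtrsim N_0^{-b}=\sqrt{N_0/n}. \tag{A.8}$$
To see this, let $k=\lceil N_0\rceil$. The Varshamov–Gilbert lemma [18, Lemma 2.9] gives at least $2^{k/8}$ functions $cn^{-1/2}\sum_{j\le k}\omega_j\varphi_j$, with $\omega\in\{0,1\}^k$, whose squared mutual distances are at least $c^2k/(8n)$. For small $c$ they lie in $\mathcal S^\beta(L)$. The Kullback–Leibler divergences between the corresponding laws are at most $c^2k/(2\sigma^2)$. For small $c$ and large $n$, Fano's inequality bounds the average probability of identifying the true function by a number below $\eta$. This gives (A.8).

Since $m\le N_0$, we obtain $n^{-1/2}\le\sqrt{m/n}\lesssim r$. By (2.3) and (3.2), we have $r^2\ge\tau_m$, and $\mathrm P_0(\|\hat f_U-f_0\|\le\theta)\ge\eta$ for all $f_0\in\mathcal S^\beta(L)$.

*Choice of the truth.* Fix $j>m$ with $a_j\ge Mr$. By counting dimensions, there is an $f_0\in\operatorname{span}(\varphi_1,\dots,\varphi_j)$ with $\|f_0\|=a_j$ that is orthogonal to $\psi_1,\dots,\psi_{j-1}$. It belongs to $\mathcal S^\beta(L)$. Since $b\ge1/2$, it satisfies $\|f_0\|_\infty\le C_\varphi\sqrt j\,a_j\le C_\varphi L$.

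If $g\in\mathbb H$ and $\|g-f_0\|\le r$, then
$$\Big(\sum_{k\ge j}\langle g,\psi_k\rangle^2\Big)^{1/2}\ge\frac{\langle g,f_0\rangle}{a_j}\ge a_j-r .$$
The existence of such a $g$ implies $\lambda_j>0$, and
$$\|g\|_{\mathbb H}^2\ge(a_j-r)^2/\lambda_j. \tag{A.9}$$

*An identity valid for every rule.* Let $g=\hat f_U$. It minimises the criterion (2.1) along the line through $g$. Therefore
$$s\|g\|_{\mathbb H}^2=\langle y-g,g\rangle_n .$$
This identity no longer involves $U$. Define the linear process $Z(h)=\langle\xi-f_0,h\rangle_n+\langle f_0,h\rangle$. Adding $\|g-f_0\|_n^2\ge0$ to the right-hand side gives
$$s\|g\|_{\mathbb H}^2\le\langle f_0,f_0-g\rangle+Z(g)+\|f_0\|_n^2-\|f_0\|^2. \tag{A.10}$$

*The random terms.* The process $Z$ is centred, and $\mathbb EZ(h)^2\le(\sigma^2+C_\varphi^2L^2)\|h\|^2/n$ for every $h\in L^2(\mu)$. By Markov's inequality, with probability at least $1-\eta/2$,
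$$\sum_{k\le m}Z(\psi_k)^2\le\frac{Cm}n,\qquad\sum_{k>m}\lambda_kZ(\psi_k)^2\le\frac{C\tau_m}n,\qquad\|f_0\|_n^2-\|f_0\|^2\le\frac{Ca_j}{\sqrt n}.$$
Choose an outcome at which these bounds hold together with $\|g-f_0\|\le\theta$. Since $f_0$ is orthogonal to $\psi_1,\dots,\psi_m$, we have $\sum_{k\le m}\langle g,\psi_k\rangle^2\le\theta^2$.

Put $X=\sqrt s\,\|g\|_{\mathbb H}$. Applying the Cauchy–Schwarz inequality separately to $k\le m$ and $k>m$ gives
$$Z(g)\lesssim\theta\sqrt{m/n}+X\sqrt{\tau_m}\lesssim r^2+rX .$$
Thus (A.10) yields $X^2\le a_j(\theta+Cn^{-1/2})+Cr^2+CrX$. Since $r\le a_j$, this implies $X\lesssim\sqrt{a_jr}$. Substituting back and using $r\le a_j/M$,
$$X^2\le a_j\big(\theta+C(n^{-1/2}+rM^{-1/2})\big).$$
On the other hand, (A.9) gives $X^2\ge s\,a_j^2(1-1/M)^2/\lambda_j$. The lemma follows. ∎

### A.6. Proof of Theorem 6

Write $\epsilon=\epsilon_{n,m}$. It suffices to show that (3.2) implies $r\gtrsim\epsilon$. By (A.8) and Lemma 12, we may assume $b\ge1$ and $m\le N_0$. We may also assume $2r\le4^{-b}L\epsilon$, since otherwise there is nothing to prove.

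Then $a_j\ge2r$ for $j\le4\epsilon^{-1/b}$. Lemma 5 with $M=2$, followed by (A.6), gives
$$r^2\ge\tau_m\gtrsim\frac sr\sum_{m<j\le4\epsilon^{-1/b}}j^{-b}\gtrsim\frac{\epsilon^3}r .\qquad∎$$

### A.7. Proof of Theorem 7

Under the assumptions, $\delta_n\asymp\epsilon_{n,m}$ and $\delta_n/N_0^{-b}\to\infty$. Every $N\asymp\delta_n^{-1/b}$ satisfies $N/m\to\infty$ and $sN=o(\delta_n^2)$. If $b=1$, it also satisfies $\log(N/m)\sim\log(N_0/m)$. Consequently
$$s\sum_{m<j\le N}a_j\sim sA_n=2\delta_n^3,\qquad s\,a_m=o(\delta_n^3). \tag{A.11}$$

*Statement 1.* Suppose it fails. Then along a subsequence (3.2) holds with $r^2=(3-\eta)\delta_n^2$ and a fixed positive probability. Fix $M\ge2$, and let $x=\theta+C(n^{-1/2}+rM^{-1/2})$ be the denominator in Lemma 5. Since $n^{-1/2}=o(\delta_n)$,
$$\theta^2\ge x^2-\big(C'M^{-1/2}+o(1)\big)\delta_n^2,$$
with $C'$ independent of $M$. Summing Lemma 5 over $j$ and using (A.11),
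$$\tau_m\ge(1-o(1))(1-1/M)^2\,\frac{2\delta_n^3}{x}.$$
Now $r^2=\theta^2+\tau_m$, and $x^2+2\delta_n^3/x\ge3\delta_n^2$ for every $x>0$. Letting $n\to\infty$ gives
$$3-\eta\ge3(1-1/M)^2-C'M^{-1/2},$$
which is false for large $M$.

*Statement 2.* Here $\lambda_j=s(a_j/\delta_n-1)_+$. By (A.7) and (A.11),
$$B_n\le\delta_n^2,\qquad\tau_m\sim2\delta_n^2,\qquad\lambda_m+W_n+sD_n=o(\delta_n^2). \tag{A.12}$$
Theorem 3 gives $\mathcal L_n\le(3+o_{\mathrm P}(1))\delta_n^2$. ∎

### A.8. Proof of Theorem 8

Write $\bar\epsilon=\bar\epsilon_{n,m}$.

*Statement 1.* Assume (3.2). The bound (A.8) holds for any estimator. As in Section A.6, we may therefore assume $b\ge1/2$, $m\le N_0$ and $2r\le4^{-b}L\bar\epsilon$. Then $m\le\sqrt n$ and $sm\lesssim r^2$.

In this part, $\mathbb H$, $\lambda_j$, $q_j$, $\tau$ and $\hat\tau$ refer to the unscaled kernel $k$. For the kernel $tk$, the criterion (2.4) is
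$$\min_{g\in U}\Big\{\|y-g\|_n^2+\frac st\|g\|_{\mathbb H}^2\Big\}+s\sum_{j\le m}\log(1+tq_j)+t\,\hat\tau(U).$$
If $\hat t>0$, its derivative vanishes at $\hat t$. Writing $g$ for the variational mean, this gives
$$\frac s{\hat t}\|g\|_{\mathbb H}^2=s\sum_{j\le m}\frac{\hat tq_j}{1+\hat tq_j}+\hat t\,\hat\tau(U)\le sm+\hat t\,\hat\tau(U). \tag{A.13}$$

Let $G=(\langle\psi_j,\psi_k\rangle_n)_{j,k\le m}$. Splitting each $v_l$ after its first $m$ coefficients shows that, for every $U$,
$$\hat\tau(U)\le2\|G\|\tau(U)+2\sum_{j>m}\lambda_j\|\psi_j\|_n^2 .$$
The last sum has mean $\tau_m$. Bounding the operator norm by the Frobenius norm, $\mathbb E\|G-I\|^2\le C_\varphi^2m^2/n\le C_\varphi^2$. In view of (2.3), with probability at least $1-\eta/2$ we have $\hat\tau(U)\le C\tau(U)$ for all $U$ simultaneously.

Fix $m<j\le4\bar\epsilon^{-1/b}$, so that $a_j\ge2r$, and take $f_0$ as in Section A.5. Choose an outcome in the event above at which also $\mathcal L_n\le r^2$. Then $g\ne0$, so $\hat t>0$. Moreover $\hat t\tau_m\le\hat t\tau(U)\le r^2$. By (A.9) and (A.13),
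$$\frac{s\,a_j^2}{4\hat t\lambda_j}\lesssim r^2,\qquad\text{and hence}\qquad\frac{\lambda_j}{\tau_m}\gtrsim\frac{s\,a_j^2}{r^4}.$$
The last inequality is deterministic. Summing it over $j$ and using (A.6) with $\ell=2$ gives $1\gtrsim\bar\epsilon^4/r^4$.

*Statements 2 and 3.* We use a penalised least squares argument in the manner of [2]. Let $E_N=\operatorname{span}(\varphi_1,\dots,\varphi_N)$ and $N_1=\lfloor n/\log^2n\rfloor$. The proof of (A.3), with $\nu_j=1_{\{j\le N_1\}}$, shows that with probability tending to one
$$0.9\,\|g\|^2\le\|g\|_n^2\le1.1\,\|g\|^2\qquad\text{for all }g\in E_{N_1}. \tag{A.14}$$
We work on this event.

For large $n$, both families contain the prior with $\lambda_j^\circ=8s(N^\circ/j)^{2b}1_{\{j\le N^\circ\}}$. Let $f^\circ$ be the projection of $f_0$ onto $E_{N^\circ}$. Let $U^\circ$ be spanned by $f^\circ$ and those $\varphi_j$ with $j<m$ and $j\le N^\circ$. For this prior $s\|f^\circ\|_{\mathbb H}^2\lesssim\bar\epsilon^2$. By (A.14) and (A.5),
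$$\operatorname{pen}(U^\circ)\le s\sum_{j\le N^\circ}\log\big(1+9(N^\circ/j)^{2b}\big)+1.1\sum_{j\ge m}\lambda_j^\circ\lesssim\bar\epsilon^2 .$$

Let $g$, $\operatorname{pen}$ and $\hat N$ be the mean, penalty and truncation level selected by the procedure. In statement 2, $\hat N=N^\circ$. Put $X=\|g-f^\circ\|_n$. Comparing the values of (2.4) gives
$$X^2+\operatorname{pen}\le2\langle y-f^\circ,g-f^\circ\rangle_n+C\bar\epsilon^2\le2X\big(\|f_0-f^\circ\|_n+\chi_{\hat N\vee N^\circ}\big)+C\bar\epsilon^2. \tag{A.15}$$
Here $\chi_N$ is the empirical norm of the least squares projection of $\xi$ onto $E_N$.

By Markov's inequality, $\|f_0-f^\circ\|_n=O_{\mathrm P}(\bar\epsilon)$. Given the design, the variables $\chi_N^2/s$ are partial sums of independent $\chi_1^2$ variables. By the strong law, with probability tending to one, $\chi_N\le1.1\sqrt{sN}$ for all $N^\circ\le N\le N_1$. In statement 2, (A.15) now gives $X^2+\operatorname{pen}=O_{\mathrm P}(\bar\epsilon^2)$.

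In statement 3, (A.14) gives $\kappa_j\ge7.2$ for $j\le\hat N$. Since $q_j\le\kappa_j$,
$$\operatorname{pen}\ge s\sum_j\log(1+\kappa_j)\ge2s\hat N .$$
Therefore $2.2X(s\hat N)^{1/2}\le0.8(X^2+\operatorname{pen})$. Inserting this into (A.15) again gives $X^2+\operatorname{pen}=O_{\mathrm P}(\bar\epsilon^2)$.

Finally, by (2.2) the average variational variance at the design points is
$$s\sum_j\frac{q_j}{1+q_j}+\hat\tau(U)\le\operatorname{pen}.$$
So (A.14) gives $\operatorname{tr}\Sigma_U\le\operatorname{pen}/0.9$ and $\|g-f^\circ\|^2\le X^2/0.9$. Since $\|f_0-f^\circ\|\lesssim\bar\epsilon$, both statements follow. ∎

### A.9. Proof of Theorem 9

Choose a basis $(h_k)$ of $U$ that is orthonormal in $\mathbb H$ and orthogonal in $L^2(\mu)$. Let $Q=\sum_kh_k\otimes h_k$, so that $T=Q+R_U$. Put $\phi(x)=sx/(s+x)$. By (2.2) and (A.2),
$$(1+\|\Delta\|)\,\Sigma_U\succeq\phi(Q)+R_U\succeq\phi(Q)+\phi(R_U)=:\Sigma' .$$
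We have $\|\Sigma'\|\le2s$. Since $Q\preceq T$ and $R_U\preceq T$,
$$\operatorname{tr}\Sigma'\ge s\operatorname{tr}\big(Q(T+s)^{-1}\big)+s\operatorname{tr}\big(R_U(T+s)^{-1}\big)=sD_n .$$
Together with (2.3), this gives $\operatorname{tr}\Sigma_U\ge(1-o_{\mathrm P}(1))V_n$.

Lemma 1, with $\hat f_U$ in place of $f_0$, shows that $\rho_n^2\asymp\operatorname{tr}\Sigma_U$ with constants depending only on $\gamma$. The bounds on the radius and statement 1 now follow from Theorem 3.

For statement 2 we need the constant in the lower bound on $\rho_n$. Consider the squared norm of a centred Gaussian element with covariance $\Sigma$. Its $(1-\gamma)$-quantile increases with each eigenvalue of $\Sigma$. By Chebyshev's inequality, this quantile is at least
$$\operatorname{tr}\Sigma-C_\gamma\big(\|\Sigma\|\operatorname{tr}\Sigma\big)^{1/2}.$$
Applying this to $\Sigma'/(1+\|\Delta\|)$ gives $\rho_n^2\ge(1-o_{\mathrm P}(1))sD_n$, by Weyl's monotonicity theorem [5, Corollary 4.3.12]. Applying it to the eigenvalues $(\lambda_{m+k})_{k\ge1}$ gives $\rho_n^2\ge\tau_m-C_\gamma\sqrt{\lambda_m\tau_m}$.

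If $\lambda_m=o(V_n)$, these two bounds yield $\rho_n^2\ge(1-o_{\mathrm P}(1))V_n$. Theorem 3 gives $\|\hat f_U-f_0\|\le\sqrt{B_n}+\sqrt{W_n}+o_{\mathrm P}(\sqrt{V_n})$, and statement 2 follows. ∎

## Appendix B. Proofs of the corollaries

### B.1. Proof of Corollary 10

Write $\epsilon=\epsilon_{n,m}$. We first show that $V_n\ge c\epsilon^2$ with $c$ independent of $K$. Since $V_n$ increases with $N$, it suffices to take $K=4$. If $b<1$ or $m>N_0$, then $sD_n\asymp sN\asymp\epsilon^2$. Otherwise (A.6) gives
$$V_n\gtrsim\tau_m+sN\ge sN^b\sum_{m<j\le N}j^{-b}\gtrsim\epsilon^2 .$$

Next, $\lambda_m\le s(N/m)^b=o(\epsilon^2)$ for each fixed $K$. Indeed, the ratio $\lambda_m/\epsilon^2$ is at most a multiple of

- $N^{b-1}$ if $b<1$;
- $1/\big(m\log(eN_0/\bar m)\big)$ if $b=1$;
- $1/m$ if $b>1$.

Each of these tends to zero under the assumptions. Finally, (A.7) gives
$$\limsup\frac{\sqrt{B_n}+\sqrt{W_n}}{\sqrt{V_n}}\le\frac{LK^{-b}}{\sqrt c}+\sqrt{\frac{2b}{1+2b}},$$
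which is less than one for large $K$. Theorem 9 gives the coverage, and with (A.5) it gives the bound on the radius.

For the prior in Theorem 7, (A.12) shows that $\lambda_m=o(V_n)$, that $V_n\asymp\epsilon^2$, and that the same limit superior is at most $1/\sqrt2$. ∎

### B.2. Proof of Corollary 11

Put $p=1+2\alpha/d$, so that $p>1$ and $p\ge b$. Let $N=r_n^{-1/b}$. Then $N^{2b+p}=n\bar m^{p-1}$, which gives $\bar m\le N\le N_0$ and $N\to\infty$.

The stated choice of $t_n$ gives $\lambda_j=s(N/j)^p$. For this prior,
$$D_n\asymp N,\qquad B_n\le L^2\sup_jj^{-2b}\big(1\wedge(j/N)^{2p}\big)\le L^2r_n^2,\qquad\tau_{m-1}\lesssim sN^p\bar m^{1-p}=\sigma^2r_n^2 .$$
Since also $sD_n\lesssim r_n^2$, Theorem 3 gives the rate. Moreover $\tau_m\asymp r_n^2$ if $m\le N_0$, and $sD_n\asymp r_n^2$ otherwise. So $V_n\asymp r_n^2$, and Theorem 9 gives the coverage.

Conversely, suppose that (3.2) holds for some $t_n$ and some rule. If $m>N_0$, then $r\gtrsim r_n$ by (A.8). If $m\le N_0$, take $j=\lceil2N\rceil>m$, for which $a_j\asymp r_n$. If $2r>a_j$, we are done. Otherwise Lemma 5 with $M=2$ gives $\lambda_j\gtrsim s$, so that $t_n\gtrsim sN^p$. Hence
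$$r^2\ge\tau_m\gtrsim sN^pm^{1-p}\asymp r_n^2 .\qquad∎$$
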